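# Limits of Competitive Spectrum Management with Many Users and Incomplete Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two selfish links that know only their own incoming gains can sustain partial frequency division multiplexing (FDM) in a one-shot game, and both then do better than under full spread (FS). We ask whether this survives in a crowded band. In our model $N$ links share a flat-fading band, treat interference as noise, and may use any power spectrum subject to a power constraint in each fading block. The gains are independent Rayleigh, Rician or Nakagami ($m\ge1$), with laws that do not depend on $N$. The cross gains are identically distributed, and each interferer is received on average at or above the noise level. The direct gains may differ among finitely many classes of users, each of size proportional to $N$.

We prove that at *every* Bayesian Nash equilibrium, each user's expected rate is at most $1+\tilde O(N^{-1/2})$ times its FS rate, plus a high-SNR term whose pre-log is $\exp(-\tilde\Omega(\sqrt N))$. Hence, unless the SNR is doubly exponential in a power of $N$, even the best equilibrium falls short of FDM by a factor of order $\log(N\cdot\mathrm{SNR})$. The high-SNR term cannot be removed. For statistically identical users whose expected interference-to-signal ratio per interferer exceeds one, we construct for every $N$ an exact equilibrium with at least $e^{-O(N)}$ degrees of freedom. In contrast, if users may choose only between FDM and FS, and all links have the same Nakagami law with $m>2$, some equilibrium asymptotically attains the FDM rate.

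## I. Introduction

An unlicensed band is shared by many systems that have no common controller. Each shapes its power spectral density (PSD) to maximize its own rate, so a sharing rule is followed voluntarily only if it is a Nash equilibrium (NE) of the Gaussian interference game [1], [2]. In a flat channel, mutual FS is always an NE, and it can be far worse for everyone than FDM [2], [3]. The basic question is whether a better equilibrium is available.

With complete information, the NE is unique when interference is weak, and orthogonal equilibria appear when it is very strong [2], [4]. Under fading, it is more realistic to assume that a user knows the gains into its own receiver and only the statistics of the others. Adlakha, Johari and Goldsmith [5] studied this Bayesian game for two statistically identical users who either spread or pick one subchannel. They showed that FS is its only symmetric pure equilibrium.

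Noam, Leshem and Messer [6] found that a little prior coordination changes the outcome. They assigned a subband to each of two users and let each choose between that subband and FS. Under a tail condition that Rayleigh fading satisfies, they obtained $\epsilon$-equilibria at high SNR that improve on FS for both users. This suggests that a self-enforcing protocol could be built from local channel knowledge alone. Their analysis covers two users and two spectra, whereas a crowded band has many users who can transmit any spectrum.

Less is known for $N$ users. Krishna Chaitanya, Mukherji and Sharma [7] give existence results, algorithms and a lower bound on equilibrium rates, for the same information structure with long-term power constraints. Bistritz and Leshem [8] show that a large channel-selection game with strong interference has many poor equilibria. Neither result limits the *best* equilibrium. The uniqueness conditions of [2], [4] require weak total interference, which fails when $N$ is large. To our knowledge, the performance of the best equilibrium of the many-user Bayesian game has not been determined before.

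This paper determines it asymptotically, for identically distributed cross gains and a class of fading laws that includes the standard models. Theorem 4 shows that every equilibrium gives every user essentially its FS rate, unless the SNR is doubly exponential in a power of $N$. No symmetry is imposed on the strategies, and any prior agreement on subbands is allowed. The result is not a consequence of uniqueness: Theorem 5 constructs, for identical Rayleigh users among others, exact non-FS equilibria for every $N$.

Proposition 6 shows that, under mild enough Nakagami fading, the two-action rule of [6] does remain efficient as $N$ grows. Losses caused by enlarging the action set, known as Braess paradoxes, have been found in other wireless games [9]–[11]. Here the loss affects all equilibria and grows without bound.

Section II defines the game. Section III describes the best response and gives our main tool, an inequality that compares the best responses of different users. Section IV contains the two theorems, and Section V applies them to common fading models. The proofs are in the Appendix.

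## II. Problem Formulation

### A. Notation and Definitions

There are $N$ transmitter–receiver pairs, called users, on the band $[0,1]$. The channel is flat. Let $X_i$ be the power gain of user $i$'s direct link, and let $Y_{ik}$ be the power gain from transmitter $k$ to receiver $i$. Put $Y_{ii}=0$ and $\mathbf Y_i=(Y_{i1},\dots,Y_{iN})$. The *type* of user $i$ is $T_i=(X_i,\mathbf Y_i)$.

Units are chosen so that each transmitter has power 1 and each cross gain has mean 1. The noise PSD is $\sigma\in(0,1]$. With $\mu_i=\mathrm EX_i$, the mean SNR of user $i$ is $\mu_i/\sigma$. Logarithms are natural, $|\mathbf y|=\sum_k y_k$, and $\mathbf e_k$ is the $k$th unit vector. The symbols $\tilde O$ and $\tilde\Omega$ hide powers of $\log N$.

**Assumption 1.** All gains are independent and positive, and each has a finite exponential moment. There are constants $a,c_0>0$ and $r\ge1$ such that:

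1. The cross gains are copies of a variable $Y$ with $\Pr(Y\le\delta)\ge c_0\delta^r$ for $0<\delta\le1$.
2. The users are divided into classes of size at least $c_0N$. Within a class, the direct gains have a common bounded density $g$, and $e^{ax}g(x)$ is nondecreasing on $(0,\infty)$.

The laws and constants do not depend on $N$.

The classes allow weak and strong users to coexist, as in [6].

### B. The $N$-User Bayesian Interference Game

**Definition 1.** In the $N$-user Bayesian interference game (BIG), each user observes only its own type. A strategy of user $i$ is a measurable function $p_i(f,t)\ge0$ with $\int_0^1p_i(f,t)\,df\le1$ for every type $t$. Write
$$P_i(f)=p_i(f,T_i),\qquad W_i(f)=\sum_kY_{ik}P_k(f).$$
The payoff of type $t$ is
$$\pi_i(t)=\mathrm E\left[\int_0^1\log\Big(1+\frac{X_iP_i(f)}{\sigma+W_i(f)}\Big)df\ \Big|\ T_i=t\right],$$
and the expected rate is $R_i=\mathrm E\,\pi_i(T_i)$.

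**Definition 2.** An NE is a strategy profile in which no type of any user can increase its payoff by changing its PSD.

Under FS every PSD equals 1. Under FDM the band is cut into $N$ equal subbands, and user $i$ transmits only on subband $i$, with PSD $N$. The corresponding rates are
$$R_i^{\rm FS}=\mathrm E\log\Big(1+\frac{X_i}{\sigma+|\mathbf Y_i|}\Big)\ge\frac{\mu_i}{N}-O(N^{-2}),\tag{1}$$
$$R_i^{\rm FDM}=\frac1N\mathrm E\log\Big(1+\frac{NX_i}{\sigma}\Big)=\frac{\log(N/\sigma)+O(1)}{N}.\tag{2}$$
The bound in (1) follows from Jensen's inequality and $\log(1+z)\ge z-z^2/2$.

The model also covers two common variants.

- The payoff is strictly concave in the user's own PSD, so mixed strategies add no equilibria.
- If the opponents' PSDs are constant on each of finitely many subchannels, so is the best response. Every NE of a game with finitely many subchannels is therefore an NE of the BIG.

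## III. Best Response and Imitation

### A. Best Response Function

Fix a strategy profile and let $\bar m_k(f)=\mathrm EP_k(f)$, which is finite for almost every $f$. For $u,\ell\ge0$ and $\mathbf y\in[0,\infty)^N$, define
$$H_f(u,\mathbf y)=\left(\mathrm E\,\frac1{\sigma+u+\sum_ky_kP_k(f)}\right)^{-1},\qquad v_f(\ell,\mathbf y)=\min\{u\ge0:H_f(u,\mathbf y)\ge\ell\}.$$
Thus $H_f$ is the harmonic mean of the total PSD at a receiver whose own signal arrives with PSD $u$. The best response is water-filling on this harmonic mean.

**Lemma 1.**

(a) We have $\partial H_f/\partial u\ge1$ and $\sigma+u\le H_f(u,\mathbf y)\le\sigma+u+\mathbf y\cdot\bar{\mathbf m}(f)$. Consequently $v_f$ is nondecreasing and 1-Lipschitz in $\ell$, and
$$\ell-\sigma-\mathbf y\cdot\bar{\mathbf m}(f)\le v_f(\ell,\mathbf y)\le\ell.$$

(b) For $h\ge0$,
$$0\le v_f(\ell,\mathbf y)-v_f(\ell,\mathbf y+h\mathbf e_k)\le h\,\bar m_k(f).$$

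(c) For $x>0$ there is a unique *water level* $L=L(x,\mathbf y)$ with $\int_0^1v_f(L,\mathbf y)\,df=x$. It increases with $x$ and is at most $\sigma+x+|\mathbf y|$. The best response of type $(x,\mathbf y)$ is unique almost everywhere and satisfies
$$x\,p(f)=U_f(x,\mathbf y):=v_f(L(x,\mathbf y),\mathbf y).$$
In particular $H_f(U_f,\mathbf y)\ge L$, with equality when $U_f>0$.

*Proof:* See Appendix A.

### B. The Imitation Inequality

The functions $L$ and $U_f$ are the same for all users, even when their strategies differ. A user's identity enters only through the position of the zero in its vector of cross gains. This permits an exact comparison between users.

**Lemma 2.** Let $i\ne j$, and let $(x,\mathbf y)$ be a type of user $j$. Obtain $\mathbf y'$ from $\mathbf y$ by setting coordinate $i$ to $0$ and coordinate $j$ to $z\ge0$. If $x'\ge x+y_i$, then the type $(x',\mathbf y')$ of user $i$ satisfies
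$$L(x',\mathbf y')\ge L(x,\mathbf y),\qquad U_f(x',\mathbf y')\ge U_f(x,\mathbf y)-z\,\bar m_j(f).$$

*Proof:* See Appendix B.

Suppose that user $i$ hears the third parties as user $j$ does, has a somewhat better direct link, and hears $j$ weakly. The lemma says that $i$ then enters every frequency on which $j$ has a substantial presence.

## IV. NE Points of the $N$-User BIG

FS is an NE, because water-filling against flat interference is flat. It is also the worst one. This extends the two-user dominance result of [6], by a Jensen argument that also appears in [7].

**Proposition 3.** At every NE, every type of every user earns at least its payoff under mutual FS.

*Proof:* See Appendix B.

### A. An Upper Bound for All NE Points

The main theorem shows that this lower bound is asymptotically exact.

**Theorem 4.** Under Assumption 1 there are constants $C$ and $N_0$ such that the following hold for all $N\ge N_0$, all $\sigma\in(0,1]$ and every NE.

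1. On almost every frequency $f$, the expected number of active users satisfies
$$\sum_k\Pr(P_k(f)>0)\ge\frac{\sqrt N}{(\log N)^C}.$$
2. For every user $i$,
$$R_i^{\rm FS}\le R_i\le\frac{\mu_i}{N}\left(1+\frac{(\log N)^C}{\sqrt N}\right)+\exp\left(-\frac{\sqrt N}{(\log N)^C}\right)\log\frac1\sigma.\tag{3}$$

*Proof:* See Appendix C.

Fix $\epsilon>0$ and let $N\to\infty$ with $1/\sigma\le\exp(\exp(N^{1/2-\epsilon}))$. By (1)–(3), uniformly over all users and all equilibria,
$$\frac{R_i}{R_i^{\rm FS}}\to1,\qquad\frac{R_i^{\rm FDM}}{R_i}=(1+o(1))\frac{\log(N/\sigma)}{\mu_i}.\tag{4}$$

The proof has three main ideas. First, by imitation, no user's mean PSD at a frequency can be much larger than the population average there. Second, a user's demand for that frequency at a fixed water level then depends only weakly on each cross gain. It fluctuates by about $\sqrt N$, while the total interference is about $N$. Third, one suitably chosen frequency locates the water levels to within about $\sqrt N$. The interference on every frequency must therefore consist of many small independent contributions, and no user can find a quiet part of the band.

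Some condition on the fading is necessary. If each user's cross gains always exceed its direct gain, then FDM is an NE for every $N$, by Lemma 1(c).

### B. Existence of Non-FS NE Points

The next theorem shows that partial frequency division does occur in exact equilibrium, for every $N$ and with unrestricted spectra.

**Theorem 5.** Let Assumption 1 hold with a single class, whose direct gain is $X$. Suppose that $Y$ is unbounded and $\mathrm E[Y/X]>1$, where the value $\infty$ is allowed. Then there is $q>0$, depending only on the two laws, such that for every $N\ge2$ and every $\sigma$ the BIG has an NE with the following properties:

- User $i$ always uses a PSD of at least 1 on subband $i$.
- Each other user leaves that subband empty with probability at least $q$.

Consequently,
$$\sum_iR_i\ge q^{N-1}\,\mathrm E\log(1+X/\sigma).$$

*Proof:* See Appendix D.

Define the degrees of freedom of the best equilibrium by
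$$d_N=\limsup_{\sigma\to0}\ \sup_{\rm NE}\ \frac{\sum_iR_i}{\log(1/\sigma)}.$$
FS has zero degrees of freedom and FDM has one. Under the hypotheses of Theorem 5, for large $N$,
$$q^{N-1}\le d_N\le N\exp\big(-\sqrt N/(\log N)^C\big).\tag{5}$$
The high-SNR gain found in [6] thus exists for every $N$, but it decays faster than any power of $N$.

## V. The BIG in Common Channel Models

### A. Rayleigh and Rician Channels

The power gain has a density proportional to $e^{-ax}I_0(b\sqrt x)$, with $b=0$ in the Rayleigh case. Assumption 1 holds with $r=1$. Since $\mathrm E[1/X]=\infty$, Theorem 5 applies to identical users however strong their direct links are on average.

When all links have the same law, the sum rate of every equilibrium tends to one nat in the SNR range of (4). FDM gives $\log(N/\sigma)+O(1)$.

### B. Nakagami Channels

The power gain has a density proportional to $x^{m-1}e^{-ax}$. Assumption 1 holds for $m\ge1$, with $r=m$. Theorem 4 therefore applies for every fixed $m\ge1$, however mild the fading.

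The outcome changes if each user must choose, after seeing its type, between FS and its own FDM subband. We call this the *two-action game*. It is the $N$-user version of the game in [6].

**Proposition 6.** Let all gains be independent Nakagami-$m$ power gains, with mean 1 on the cross links and mean $\mu$ on the direct links. Suppose that $m>\max(2,1+\mu)$. Then there is $\gamma>0$ such that, for all large $N$ and all $\sigma\in(0,1]$, the two-action game has an NE with
$$R_i\ge(1-N^{-\gamma})R_i^{\rm FDM}\quad\text{for every }i.$$

*Proof:* See Appendix E.

On these channels, and in the SNR range of (4), allowing arbitrary spectra reduces the best equilibrium sum rate by a factor of at least $(1-o(1))\log(N/\sigma)/\mu$.

## VI. Conclusions

Under Assumption 1, selfish frequency division with freely shaped spectra does not scale. Every equilibrium gives asymptotically the FS rate unless the SNR is doubly exponential in a power of $N$. For sufficiently mild Nakagami fading, restricting devices to the two spectra of [6] restores an equilibrium with asymptotically the FDM rate.

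We have not determined where the exponent in (5) lies between $\sqrt N$ and $N$. The upper bound concerns exact equilibria of the one-shot game with flat fading and identically distributed cross gains. It does not cover networks in which the mean cross gains depend on location.

## Appendix

We use three standard inequalities [12].

- *Harris:* two nonincreasing functions of independent real random variables are nonnegatively correlated.
- *McDiarmid:* if changing the $k$th of the independent arguments of $\Phi$ changes it by at most $d_k$, then $\Pr(|\Phi-\mathrm E\Phi|\ge t)\le2\exp(-2t^2/\sum_kd_k^2)$.
- *Chernoff:* a sum of independent variables in $[0,G]$ with mean $\nu$ is below $\nu/2$ with probability at most $e^{-\nu/(8G)}$.

### A. Proof of Lemma 1

Omit $f$ and put $A=\sigma+u+\sum_ky_kP_k$.

(a) We have $\partial H/\partial u=\mathrm E[A^{-2}]/(\mathrm E[A^{-1}])^2\ge1$. The bounds on $H$ follow from $A\ge\sigma+u$ and Jensen's inequality. The statements about $v$ follow by inversion.

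(b) The left inequality holds because $H$ is nondecreasing in $\mathbf y$. For the right one, convexity gives
$$\frac1{A+hP_k}\ge\frac1{A+h\bar m_k}-\frac{h(P_k-\bar m_k)}{(A+h\bar m_k)^2}.$$
Given the other PSDs, $(A+h\bar m_k)^{-2}$ is nonincreasing in $P_k$. The subtracted term therefore has nonpositive expectation. Hence $H(u,\mathbf y+h\mathbf e_k)\le H(u+h\bar m_k,\mathbf y)$, which gives the claim.

(c) The function $\ell\mapsto\int v_f(\ell,\mathbf y)\,df$ is continuous, vanishes at $0$, is strictly increasing where positive, and is at least $\ell-\sigma-|\mathbf y|$. This proves the statements about $L$.

The expected rate at frequency $f$ is strictly concave in the received PSD $u$, with derivative $1/H_f(u,\mathbf y)$. So $v_f(L,\mathbf y)$ is the unique maximizer of this rate minus $u/L$. It uses the whole power budget, and is therefore the unique optimum. ∎

### B. Proofs of Lemma 2 and Proposition 3

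*Lemma 2.* Let $L=L(x,\mathbf y)$, and let $\mathbf y^\circ$ be $\mathbf y$ with coordinate $i$ set to zero. Then $\mathbf y=\mathbf y^\circ+y_i\mathbf e_i$ and $\mathbf y'=\mathbf y^\circ+z\mathbf e_j$. By Lemma 1(b) and $\int\bar m_i\le1$,
$$\int v_f(L,\mathbf y')\,df\le\int v_f(L,\mathbf y^\circ)\,df\le x+y_i\le x'.$$
Thus $L(x',\mathbf y')\ge L$. Using Lemma 1(b) again,
$$U_f(x',\mathbf y')\ge v_f(L,\mathbf y')\ge v_f(L,\mathbf y^\circ)-z\bar m_j\ge v_f(L,\mathbf y)-z\bar m_j.\tag{6}$$
This is the second claim. ∎

*Proposition 3.* The function $W\mapsto\log(1+x/(\sigma+W))$ is convex and decreasing. For type $(x,\mathbf y)$, the interference averaged over frequency and over the opponents' types is at most $|\mathbf y|$. By Jensen's inequality, deviating to FS earns at least $\log(1+x/(\sigma+|\mathbf y|))$. ∎

### C. Proof of Theorem 4

Fix an NE and let $N$ be large. Put $\Lambda=\log N$. We write $A\lesssim B$ if $A\le\Lambda^CB$ for some constant $C$, which may change from line to line. A quantity is *negligible* if it is $O(N^{-K})$ for every $K$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability.

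All estimates are uniform in $\sigma$, the equilibrium, the user and the frequency. Probability statements concern one frequency at a time.

Write $L_k=L(T_k)$ and $U_k=U_k(f)=U_f(T_k)$. By Lemma 1(c) and Fubini's theorem, after discarding a null set of frequencies we have $X_kP_k(f)=U_k(f)$ almost surely.

Call a type $(x,\mathbf y)$ *regular* if $x\le\Lambda^2$, $\max_ky_k\le\Lambda^2$ and $|\mathbf y|\le2N$. Each $T_k$ is regular w.o.p., and then $U_k\le L_k\le3N$. In all cases $U_k\le1+X_k+|\mathbf Y_k|$, whose second moment is $O(N^2)$. By Cauchy–Schwarz, an event of negligible probability contributes negligibly to $\mathrm EU_k$.

**Step 1: Truncation.** Let $M=N^5$ and $\hat P_k=\min(P_k,M)$. If $T_k$ is regular and $X_k\ge3N^{-4}$, then $\hat P_k=P_k$. This condition fails with probability $O(N^{-4})$. Define the following functions of $f$:
$$m_k=\mathrm E\hat P_k,\quad b_k=\mathrm EU_k,\quad S=\sum_km_k,\quad B=\sum_kb_k,$$
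$$w=1+\frac SN,\qquad D=\sum_k\mathrm E\big[\hat P_k\min(1/X_k,M)\big].$$
Every type uses all its power, and bounded densities give $\mathrm E\min(1/X_k,M)=O(\Lambda)$. Hence
$$N-1\le\int S\le N,\qquad\int w\le2,\qquad\int b_k=\mu_k,\qquad\int D\lesssim N.\tag{7}$$

Define $\hat W_j$, $\hat H_f$ and $\hat v_f$ using $\hat P_k$ in place of $P_k$. Parts (a) and (b) of Lemma 1 hold for them, with $m_k$ in place of $\bar m_k$.

Let $\mathcal E=\{P_k(f)\le M\text{ for all }k\}$, so that $\Pr(\mathcal E)=1-O(N^{-3})$. Apply Harris' inequality to $\mathbf 1_{\mathcal E}$ and $1/(\sigma+u+\sum_ky_k\hat P_k)$. Together with $\hat P_k\le P_k$, this gives
$$\hat H_f\le H_f\le\hat H_f/\Pr(\mathcal E).\tag{8}$$
Thus $\hat v_f(\Pr(\mathcal E)\ell,\mathbf y)\le v_f(\ell,\mathbf y)\le\hat v_f(\ell,\mathbf y)$. Since $\hat v_f$ is 1-Lipschitz in $\ell$,
$$0\le\hat v_f(\ell,\mathbf y)-v_f(\ell,\mathbf y)\le1\qquad(0\le\ell\le3N).\tag{9}$$

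**Step 2: No user dominates a frequency.** We show that, for every $j$ and $f$,
$$m_j\lesssim w,\qquad b_j\lesssim w,\qquad S\lesssim B+N^{-3}.\tag{10}$$

Since $U_f(x,\mathbf y)$ is nondecreasing in $x$, we have $\mathrm EU_f(1,\mathbf Y_j)\le b_j/\Pr(X_j\ge1)$. Split the expectation defining $m_j$ according to whether $X_j>1$, $M^{-2}\le X_j\le1$ or $X_j<M^{-2}$. For a constant $C_1\ge1$,
$$m_j\le b_j+\frac{b_j}{\Pr(X_j\ge1)}\int_{M^{-2}}^1\frac{g(x)}x\,dx+M\Pr(X_j<M^{-2})\le C_1\Lambda b_j+N^{-4}.\tag{11}$$
Summing over $j$ gives the last claim in (10). In the other direction, $U_k\le\Lambda^2\hat P_k$ when $T_k$ is regular and $X_k\ge3N^{-4}$. Hence $b_k\le\Lambda^2m_k+O(N^{-3})$, and
$$B\lesssim S+1.\tag{12}$$

Now use imitation. Let $(x,\mathbf y)$ be a regular type of user $j$, and let $\mathbf y'$ be as in Lemma 2. Keep the first inequality of (6), and carry out the other two for $\hat v_f$. By (9),
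$$U_f(x+y_i,\mathbf y')\ge U_f(x,\mathbf y)-zm_j-1.\tag{13}$$

Let $i\ne j$ belong to the class of $j$. Form $\mathbf Y'$ from $\mathbf Y_j$, taking $z$ to be an independent copy of $Y$. Then $(X_j,\mathbf Y')$ has the law of $T_i$.

Assumption 1 gives $g(x+h)\ge e^{-ah}g(x)$. Therefore $\mathrm EF(X_j)\ge e^{-ah}\mathrm EF(X_j+h)$ for every $F\ge0$ and $h\ge0$. Apply this conditionally on the cross gains with $h=Y_{ji}$, and restrict to $z\le\delta\le1$. By (13),
$$b_i\ge c_0\delta^r\,\mathrm E\big[e^{-aY_{ji}}(U_j-\delta m_j-1)^+\,\mathbf 1\{T_j\text{ regular}\}\big].$$
There are $n\ge c_0N-1$ such users $i$. For regular $T_j$, convexity gives $\sum_ie^{-aY_{ji}}\ge ne^{-2aN/n}$, which is at least a constant times $N$. Summing over $i$, we obtain for a constant $c>0$
$$B\ge cN\delta^r(b_j-\delta m_j-2).$$
Take $\delta=1/(2C_1\Lambda)$. By (11), $\delta m_j\le b_j/2+1$, so $b_j\lesssim1+B/N$. Now (12) gives $b_j\lesssim w$, and (11) gives $m_j\lesssim w$.

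**Step 3: Demand at a fixed level concentrates.** Let $\mathbf Y^*$ consist of $N$ independent copies of $Y$. If $\Phi$ is $\lambda_k$-Lipschitz in its $k$th coordinate, then for every $j$, w.o.p.,
$$|\Phi(\mathbf Y_j)-\mathrm E\Phi(\mathbf Y^*)|\le2\Lambda^3\|\boldsymbol\lambda\|_2.\tag{14}$$
To see this, cap the coordinates of $\mathbf Y^*$ at $\Lambda^2$. This changes nothing w.o.p., and it changes the mean by a negligible multiple of $\|\boldsymbol\lambda\|_2$. By McDiarmid's inequality, a deviation of $\Lambda^3\|\boldsymbol\lambda\|_2$ then has probability at most $2e^{-2\Lambda^2}$. Setting coordinate $j$ to zero costs at most $\Lambda^2\lambda_j$.

Put $\bar v_f(\ell)=\mathrm E\hat v_f(\ell,\mathbf Y^*)$. This function is nondecreasing and 1-Lipschitz, vanishes at $0$, and satisfies
$$\bar v_f(\ell)\ge\ell-1-S(f).\tag{15}$$
By (10), $\|\mathbf m\|_2\lesssim\sqrt Nw$. Apply (14) to $\mathbf y\cdot\mathbf m$ and to $\hat v_f(\ell,\mathbf y)$ for each integer $\ell\le3N$. Using (9) and the Lipschitz property in $\ell$, we get, w.o.p.,
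$$|\mathbf Y_j\cdot\mathbf m-S|\lesssim\sqrt Nw,\qquad\sup_{0\le\ell\le3N}|v_f(\ell,\mathbf Y_j)-\bar v_f(\ell)|\lesssim\sqrt Nw.\tag{16}$$

Choose $\ell^*$ with $\int\bar v_f(\ell^*)\,df=\Lambda^4\sqrt N$. By (7) and (15), it exists and is at most $3N$. The function $\int\hat v_f(\ell^*,\mathbf y)\,df$ is 1-Lipschitz in each coordinate. So (14) and (9) give, w.o.p.,
$$\int v_f(\ell^*,\mathbf Y_j)\,df\ge(\Lambda^4-2\Lambda^3)\sqrt N-1>X_j,$$
and hence $L_j\le\ell^*$. By (16), the deterministic function $G_0(f)=\bar v_f(\ell^*)+\Lambda^C\sqrt Nw(f)$ satisfies
$$U_j(f)\le G_0(f)\ \text{ w.o.p. for every }j,\qquad\int G_0\lesssim\sqrt N.\tag{17}$$

**Step 4: Diffuse frequencies.** Call $f$ *diffuse* if $S\ge N/5$ and $U_k\le G$ w.o.p. for every $k$, where $G=\Lambda^CS/\sqrt N$ for a fixed $C$. At such a frequency $w\le6S/N$, so (10) gives $B\gtrsim S$ and $b_k\lesssim S/N$. We prove four properties, with constants that depend on this $C$.

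*(i) We have $\sum_k\Pr(U_k\ge1/N)\gtrsim\sqrt N$.*

Indeed, $B\le2+G\sum_k\Pr(U_k\ge1/N)$ and $B\gtrsim S\ge N/5$.

*(ii) There is $W_0$ with $S\lesssim W_0\le S/2$ such that, for every $j$ and a constant $C'$,*
$$\Pr(\hat W_j<W_0)\le\eta:=\exp(-\sqrt N/\Lambda^{C'}).$$

The variables $\min(Y_{jk},1)\min(\hat P_k,G)$, for $k\ne j$, are independent and lie in $[0,G]$. Their sum is at most $\hat W_j$. Since $\min(\hat P_k,G)\ge U_k/\Lambda^2$ w.o.p., the mean $\nu_j$ of the sum satisfies
$$S\ge\nu_j\gtrsim B-b_j-1\gtrsim S.$$
Take $W_0=\min_j\nu_j/2$ and apply Chernoff's inequality.

*(iii) For every $j$, w.o.p.,*
$$\mathrm E\left[\frac1{\max(\hat W_j,W_0)}\,\Big|\,\mathbf Y_j\right]\le\frac{1+\varepsilon_f}S,\qquad\text{where }0\le\varepsilon_f\lesssim\frac{1+D/S}{\sqrt N}.$$

By (16), w.o.p. the conditional mean of $\hat W_j$ is $s=\mathbf Y_j\cdot\mathbf m=S(1+\tilde O(N^{-1/2}))\ge W_0$. Also $\hat P_k\le G\min(1/X_k,M)$ w.o.p. So when the coordinates of $\mathbf Y_j$ are at most $\Lambda^2$, the conditional variance $V$ of $\hat W_j$ satisfies
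$$V\le\Lambda^4\sum_k\mathrm E\hat P_k^2\lesssim GD+1.$$
Put $A=\max(\hat W_j,W_0)$. Its conditional mean is at least $s$, and $|A-s|\le|\hat W_j-s|$. The identity
$$\frac1A=\frac1s-\frac{A-s}{s^2}+\frac{(A-s)^2}{s^2A}$$
gives $\mathrm E[1/A\mid\mathbf Y_j]\le s^{-1}(1+V/(sW_0))$. Finally, $V/(sW_0)\lesssim(GD+1)/S^2\lesssim(1+D/S)/\sqrt N$.

*(iv) For some user $j$,*
$$\Pr\Big(L_j\ge S-\tilde O\big((S+D)/\sqrt N\big)\Big)\gtrsim N^{-1/2}.$$

By (ii) and Markov's inequality, $\Pr(\hat W_j<W_0\mid\mathbf Y_j)\le\sqrt\eta$ w.o.p. By (8) and (iii), w.o.p. and for all $u\ge1/N$,
$$\frac1{H_f(u,\mathbf Y_j)}\le\frac{1+\varepsilon_f}S+N\sqrt\eta\le\frac{1+\varepsilon_f+N^{-1/2}}S.$$
The last step uses $S\le N^6$. Hence $H_f(u,\mathbf Y_j)\ge S(1-\varepsilon_f-N^{-1/2})$. By (i), some $j$ has $\Pr(U_j\ge1/N)\gtrsim N^{-1/2}$. On that event $L_j=H_f(U_j,\mathbf Y_j)$, which proves (iv).

**Step 5: One frequency locates the water levels.** Let $K$ be a sufficiently large power of $\Lambda$. By (7) and (17), each of the sets
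$$\{S<N/4\},\qquad\{G_0>KS/\sqrt N\},\qquad\{D>KS\}$$
contributes at most $N/4$ to $\int S$. Since $\int S\ge N-1$, some frequency $f_0$ lies outside all three. It is diffuse, and $D(f_0)\lesssim S(f_0)$. Put $\ell_0=S(f_0)\ge N/4$.

By (iv), some user $j_0$ has $L_{j_0}\ge\ell_0(1-\tilde O(N^{-1/2}))$ with probability $\gtrsim N^{-1/2}$. Since $L_{j_0}\le3N$ w.o.p., it follows that $\ell_0\le4N$. For every $k$, Lemma 1, (8) and (16) give, w.o.p.,
$$L_k\le H_{f_0}(U_k,\mathbf Y_k)\le(1+O(N^{-3}))\big(1+U_k(f_0)+\mathbf Y_k\cdot\mathbf m(f_0)\big)\le\ell_0+\tilde O(\sqrt N).$$
So there are numbers $\ell^-\le\ell^+$ in $[0,3N]$, both within $\tilde O(\sqrt N)$ of $\ell_0$, such that
$$\Pr(L_{j_0}\ge\ell^-)\gtrsim N^{-1/2},\qquad L_k\le\ell^+\ \text{ w.o.p. for every }k.\tag{18}$$

**Step 6: Every frequency is diffuse.** Fix any $f$. By (16) and (18), with probability $\gtrsim N^{-1/2}$,
$$U_{j_0}(f)\ge\bar v_f(\ell^-)-\tilde O(\sqrt Nw).$$
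But $U_{j_0}(f)\ge0$, and $\mathrm EU_{j_0}(f)\lesssim w$ by (10). Therefore
$$\bar v_f(\ell^-)\lesssim\sqrt Nw.\tag{19}$$
By the Lipschitz property, the same bound holds at $\ell^+$. Then (16) and (18) give $U_k(f)\lesssim\sqrt Nw$ w.o.p. for every $k$.

If $S(f)\le4N$, then $w\le5$, and (15) and (19) give
$$S(f)\ge\ell_0-\tilde O(\sqrt N).\tag{20}$$
If $S(f)>4N$, then (20) holds because $\ell_0\le4N$. In both cases $S(f)\ge N/5$ and $w\le6S/N$. So $f$ is diffuse, with constants independent of $f$. Property (i) now proves part 1 of the theorem.

Property (iv) and the second half of (18) show that $\ell^+\ge S(f)-\tilde O((S(f)+D(f))/\sqrt N)$ for every $f$. Integrating and using (7) gives $\ell_0\ge N-\tilde O(\sqrt N)$. By (20),
$$S(f)\ge N-\tilde O(\sqrt N)\quad\text{for every }f.\tag{21}$$

**Step 7: The rate.** Since $W_j\ge\hat W_j$ and $\sigma\le1$,
$$\log\Big(1+\frac{U_j}{\sigma+W_j}\Big)\le\frac{U_j}{\max(\hat W_j,W_0)}+\mathbf 1\{\hat W_j<W_0\}\Big(U_j+\log\frac1\sigma\Big).$$
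For the first term, condition on $T_j$ and use (iii), noting that $1/W_0\le1$ on the exceptional event. For the second, use (ii). Up to a negligible error,
$$R_j\le\int(1+\varepsilon_f)\frac{b_j}S\,df+\eta\log\frac1\sigma.$$
By (7) and (21), $\int b_j/S\le(\mu_j/N)(1+\tilde O(N^{-1/2}))$. Since $b_j/S\lesssim1/N$,
$$\int\varepsilon_f\frac{b_j}S\,df\lesssim N^{-3/2}\int\Big(1+\frac DN\Big)df\lesssim N^{-3/2}.$$
This proves the upper bound in (3). The lower bound is Proposition 3. ∎

### D. Proof of Theorem 5

**Step 1: The fixed-point problem.** Let $Z=Y/X$. Choose $\kappa\in(1,2]$ with $\kappa^2<\mathrm EZ$. By monotone convergence, there is $s>0$ with
$$\mathrm E\min(\kappa-1,sZ)\ge\kappa^2s.\tag{22}$$
These constants do not depend on $N$ or $\sigma$.

Let $\mathcal K$ be the set of pairs of laws, of $P\in[1,N]$ and of $Q\in[0,N]$, such that $P$ stochastically dominates $Q$ and
$$\mathrm E\min(P,\kappa)-\mathrm E\min(Q,\kappa)\ge\kappa^2s.\tag{23}$$
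This set is convex and weakly compact. By (22), it contains the pair $P\equiv\kappa$, $Q\equiv1$.

Consider a user of type $(x,\mathbf y)$. Label its subband $0$ and its opponents $1,\dots,N-1$. Suppose that each opponent's PSD is distributed as $P$ on its own subband and as $Q$ on every other subband, independently across opponents. The water-filling description in Lemma 1(c) still applies, since it needs only integrable mean PSDs.

Write $H_k(u)$ for the harmonic mean on subband $k$. The best response is a vector $(p_0,\dots,p_{N-1})$ with sum $N$. Map the pair of laws to the laws of $p_0$ and $p_1$ under a random type. The best response is unique, so this map is weakly continuous by Berge's maximum theorem [13] and dominated convergence. By symmetry $p_1,\dots,p_{N-1}$ have the same law, so a fixed point gives an NE.

**Step 2: The map preserves $\mathcal K$.** Fix $k\ge1$ and $u\ge0$. With independent copies $Q_l$ of $Q$, put
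$$\varphi(z)=\mathrm E\,\frac1{\sigma+u+y_kz+\sum_{l\ne k}y_lQ_l},\qquad\tau=-\varphi'(\kappa).$$
Then $-\varphi'\ge\tau$ on $[0,\kappa]$, and $-\varphi'\le\kappa^2\tau$ on $[1,\infty)$. Couple $P$ and $Q$ so that $P\ge Q$. We claim that
$$\varphi(Q+s)-\varphi(P)\ge\tau\big(\min(P,\kappa)-\min(Q,\kappa)-\kappa^2s\big).$$
If $Q+s\le P$, the left side is at least $\tau(\min(P,\kappa)-\min(Q+s,\kappa))$. Otherwise it is at least $\kappa^2\tau(P-Q-s)$, because $P\ge1$. Either bound implies the claim.

Taking expectations and using (23) gives $\mathrm E\varphi(P)\le\mathrm E\varphi(Q+s)$, that is, $H_k(u)\ge H_0(u+sy_k)$. If $p_k>0$, then
$$H_0(xp_0)\ge L=H_k(xp_k)\ge H_0(xp_k+sy_k).$$
Hence
$$p_k\le(p_0-sy_k/x)^+.\tag{24}$$
In particular $p_0\ge p_k$ for all $k$, so $p_0\ge1$ and stochastic dominance is preserved.

To verify (23) for the image, we show that
$$\frac1{N-1}\sum_{k\ge1}\big(\min(p_0,\kappa)-\min(p_k,\kappa)\big)\ge\frac1{N-1}\sum_{k\ge1}\min(\kappa-1,sy_k/x).$$
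If $p_0\le\kappa$, this holds term by term, by (24) and $p_0\ge1$. If $p_0>\kappa$, the left side is at least $\kappa-1$, because the average of $p_1,\dots,p_{N-1}$ is at most 1. Taking expectations and using (22) gives (23). The Schauder–Tychonoff theorem [13] now yields a fixed point in $\mathcal K$.

**Step 3: Subbands are vacated with constant probability.** At the fixed point, let $A=\mathrm EP=\mathrm Ep_0$. Jensen's inequality gives $H_k(u)\le H_0(u+y_kA)$. Since $H_0(xp_0)=L\le H_k(xp_k)$, it follows that $p_k\ge p_0-y_kA/x$.

Let $n_\delta$ be the number of opponents with $y_k\le\delta$. Summing over their subbands and subband $0$ gives
$$p_0\le\frac N{1+n_\delta}+\frac{\delta A}x.\tag{25}$$
Let $F$ be the distribution function of $Y$. Since $n_\delta$ is binomial, $\mathrm E[N/(1+n_\delta)]\le1/F(\delta)$.

Use (25) with $\delta=\delta_0\min(1,x)^{1/(2r)}$. The density of $X$ is bounded, so we can fix $\delta_0\in(0,1]$ with $\mathrm E[\delta/X]\le1/2$. Taking expectations gives
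$$A\le A_0:=\frac2{c_0\delta_0^r}\,\mathrm E\big[\min(1,X)^{-1/2}\big]<\infty.$$

Finally, use (25) with $\delta=1$, counting only the $n'$ opponents $k\ge2$ with $y_k\le1$. We have $\mathrm E[N/(1+n')]\le2/F(1)$. So on an event of probability at least $1/2$, independent of $(x,y_1)$,
$$xp_0\le4x/F(1)+A_0.$$
By (24),
$$\Pr(p_1=0)\ge q:=\tfrac12\Pr\big(sY\ge4X/F(1)+A_0\big),$$
and $q>0$ because $Y$ is unbounded.

The types are independent. Each user therefore has its subband to itself with probability at least $q^{N-1}$, independently of its own type. Its PSD there is at least 1, which gives the rate bound. ∎

### E. Proof of Proposition 6

We have $\mathrm E[1/Y]=m/(m-1)$. Since $m>1+\mu$, we can choose $\beta$ and $h$ with
$$\frac m{m-1}<h<\frac1\beta<\frac m\mu.$$
Suppose that each opponent spreads with probability $\theta\le N^{-1-\gamma}$. Compare the two actions of a user of type $(x,\mathbf y)$, per unit of bandwidth.

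On its own subband, FDM never earns less than FS. When no opponent spreads, it earns more by
$$\log\frac{\sigma+Nx}{\sigma+x}\ge\psi(x):=\log\frac{1+Nx}{1+x}.$$
On the subband of opponent $k$, FS earns at most $x/(Ny_k)$ if $k$ uses FDM, and at most $x/y_k$ otherwise. Thus $N$ times the advantage of FDM is at least
$$(1-N^{-\gamma})\psi(x)-(1+N^{-\gamma})\frac xN\sum_k\frac1{y_k},$$
where the sum runs over the opponents.

The function $\psi$ is concave and $\psi(0)=0$. Hence $\psi(x)/x\ge(1-o(1))/\beta$ uniformly for $x\le\beta\log N$. For large $N$, FDM is therefore strictly better unless
$$x>\beta\log N\qquad\text{or}\qquad\frac1N\sum_k\frac1{y_k}>h.$$

The first event has probability $N^{-m\beta/\mu+o(1)}$, and $m\beta/\mu>1$. For the second, choose $\alpha\in(2,m)$, so that $\mathrm EY^{-\alpha}<\infty$. By the Marcinkiewicz–Zygmund inequality, the centered sum has $\alpha$th absolute moment $O(N^{\alpha/2})$. The second event therefore has probability $O(N^{-\alpha/2})$. For small enough $\gamma>0$ and large $N$, the two probabilities add up to at most $N^{-1-\gamma}$.

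Consider the correspondence
$$\theta\mapsto\big[\Pr(\text{FS is strictly better}),\ \Pr(\text{FS is weakly better})\big].$$
It maps $[0,N^{-1-\gamma}]$ into itself and has convex values. Its graph is closed, because the payoffs are continuous in $\theta$. Kakutani's theorem [13] gives a fixed point. The type distribution has no atoms, so indifferent types can be assigned to the two actions in the required proportion. This gives an NE.

At this NE, a user who always chose FDM would see no interference with probability at least $1-N^{-\gamma}$. Its equilibrium rate is therefore at least $(1-N^{-\gamma})R_i^{\rm FDM}$. ∎
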